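# On a Perfect Square behind the Second-Order Robustness of DNNs

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a simpler proof of the main theorem of Guo, Chen, Chen, and Zhang. The theorem expresses in closed form the smallest adversarial perturbation of a binary ReLU classifier under the second-order approximation of its loss. We use the fact that this approximation is, up to constants, the square of one affine function, so that the theorem follows from the triangle inequality. The proof takes a few lines, involves no matrix calculus, eigenvectors, or case distinctions, and holds for every norm. We also give short derivations of the companion results on regularizations and on multi-class classification.

**Index Terms**—Deep neural networks, adversarial robustness, second-order approximation, cross-Lipschitz constant

## 1 Introduction

Small perturbations of the input can change the predictions of deep neural networks (DNNs) [1]. One family of defenses penalizes a local property of the network during training, such as a cross-Lipschitz constant [2] or the curvature of the loss [3]. To compare these penalties, it helps to know exactly which quantities determine the size of an adversarial perturbation.

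Guo et al. [4] answered this question for binary classifiers with rectified linear units (ReLUs), with the loss replaced by its second-order Taylor polynomial. Their main theorem [4, Proposition 3.1] gives the $l_2$ norm of the smallest perturbation in terms of the prediction probability and a local cross-Lipschitz constant. The proof computes the Hessian and its leading eigenvector, and then shows that the upper and lower bounds of Moosavi-Dezfooli et al. [3] coincide. A separate argument treats the $l_\infty$ norm.

In this paper, we prove the theorem directly from the definition of the loss. Our contributions are:

- We reduce the proof to one scalar expansion and one triangle inequality. The whole argument is in Appendix A and uses no lemma from [3] or [4].
- We obtain the result for all norms at once, which includes both $l_\infty$ results of [4].
- We shorten the argument that the Jacobian and cross-Lipschitz regularizations are equivalent, and we give a multi-class bound that is exact for two classes.

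## 2 Second-Order Robustness

### 2.1 Adversarial Perturbations and Notations

A classifier maps an input $\mathbf x\in\mathbb R^n$ to logits $g(\mathbf x)$, whose softmax is $p(\mathbf x)$. For a label $y$, the cross-entropy loss is $\mathcal L(\mathbf x,y)=-\log p(\mathbf x)_y$. We fix an instance $(\mathbf x,y)$ and abbreviate

$$p:=p(\mathbf x)_y,\qquad q:=1-p.$$

Both numbers are positive, since the logits are finite.

As in [4], the network is *locally linear*: for some matrix $V$ with one column $\mathbf v_k$ per class,

$$g(\mathbf x+\mathbf r)=g(\mathbf x)+V^T\mathbf r\quad\text{for all small }\mathbf r. \tag{1}$$

ReLU networks satisfy Eq. (1) inside each linear region. On a boundary between regions, $g$ is understood as the linear piece selected by the activation pattern of $\mathbf x$.

Let $\nabla$ and $H$ be the gradient and Hessian of the loss with respect to the input. The second-order Taylor polynomial is

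$$T(\mathbf r):=\mathcal L(\mathbf x,y)+\nabla^T\mathbf r+\tfrac12\mathbf r^TH\mathbf r .$$

Given a norm $\|\cdot\|$ and a loss threshold $\beta$, we study

$$\mathbf r^*\in\operatorname*{argmin}_{\mathbf r\in\mathbb R^n}\|\mathbf r\|\quad\text{s.t.}\quad T(\mathbf r)\ge\beta. \tag{2}$$

With $K$ classes, the threshold in [4] is $\beta=\log K$. A correctly classified instance then has $\xi:=\beta-\mathcal L(\mathbf x,y)\ge0$, which is the only property of $\beta$ that we use.

The dual norm is $\|\mathbf d\|_*:=\max_{\|\mathbf u\|=1}\mathbf d^T\mathbf u$, so that $|\mathbf d^T\mathbf r|\le\|\mathbf d\|_*\|\mathbf r\|$. For the $l_2$ norm it equals $\|\mathbf d\|_2$, attained at $\mathbf u=\mathbf d/\|\mathbf d\|_2$. For the $l_\infty$ norm it equals $\|\mathbf d\|_1$, attained at $\mathbf u=\operatorname{sign}(\mathbf d)$.

### 2.2 Earlier Analyses

Problem (2) comes from [3], where its $l_2$ value is bounded on both sides. It is also remarked there that the bounds meet when $\nabla$ is a leading eigenvector of $H$. Singla et al. [5] computed $H$ for ReLU networks, and Guo et al. [4] verified the eigenvector condition for two classes.

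Two earlier calculations are closest to ours. The $l_\infty$ proof in [4, Appendix C] uses the Hessian formula to obtain a quadratic inequality in $\nabla^T\mathbf r$, and applies Hölder's inequality to its two branches. Ma et al. [6, Section 4.1] write down $T$ for logistic regression and maximize it over a Euclidean ball. The dependence of $T$ on a single scalar is therefore known.

Our tools are standard as well. Scalar second-order expansions of the logistic loss are used, for example, by Wager et al. [7]. Our last step is the usual computation of the distance from a point to a hyperplane [8], which also underlies DeepFool [9]. What we contribute is the shorter route through these ingredients.

## 3 Binary Classification

Let $y\in\{+1,-1\}$ and $V=[\mathbf v_+,\mathbf v_-]$. The logistic loss is the special case in which the second logit is identically zero, so it is covered too.

We assume $\mathbf v_+\ne\mathbf v_-$, as is necessary for Eq. (3) below to be defined. In the setting of [4] this is automatic: there $g(\mathbf x)=V^T\mathbf x$, and $p>1/2$ forces $(\mathbf v_+-\mathbf v_-)^T\mathbf x\ne0$.

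### 3.1 Robustness in Binary Classification

**Proposition 3.1** (The smallest perturbation in any norm). *Let $g$ be a locally linear binary classifier and let $\xi\ge0$. For every norm, Problem (2) has a solution, and*

$$\|\mathbf r^*\|=\frac{1}{p\,\|\mathbf v_+-\mathbf v_-\|_*}\left(\sqrt{1+\frac{2p\xi}{1-p}}-1\right). \tag{3}$$

**Proposition 3.2** (The worst-case loss in any norm). *For the same classifier and every $\epsilon\ge0$,*

$$\max_{\|\mathbf r\|\le\epsilon}T(\mathbf r)=\mathcal L(\mathbf x,y)+\epsilon q\|\mathbf v_+-\mathbf v_-\|_*+\tfrac12\epsilon^2pq\|\mathbf v_+-\mathbf v_-\|_*^2 . \tag{4}$$

The $l_2$ case of Eq. (3) is the main theorem of [4]. The $l_\infty$ cases of Eqs. (3) and (4) are its Propositions 3.2 and 3.3.

Both results are proved in Appendix A. With $\mathbf d:=\mathbf v_{-y}-\mathbf v_y$, the proof shows that the constraint in Problem (2) is exactly

$$|1+p\,\mathbf d^T\mathbf r|\ \ge\ c,\qquad c:=\sqrt{1+2p\xi/q}. \tag{5}$$

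The left side equals $1$ at the origin and can grow by $p\|\mathbf d\|_*$ per unit of distance. Reaching $c$ thus takes a distance of $(c-1)/(p\|\mathbf d\|_*)$, which is Eq. (3) in its final form.

**Comparison with earlier proofs:** The $l_\infty$ argument of [4] can be adapted to $l_2$, and this is the shortest earlier route that we know. We therefore compare with both proofs.

| Step | $l_2$ proof of [4], including [3] | $l_\infty$ proof of [4] | This paper |
|---|---|---|---|
| Finding $T$ | Softmax Jacobian, then factoring $H$ | The same, then rewriting $H$ through $\nabla$ | One scalar expansion |
| Spectral analysis | Leading eigenvalue and eigenvector | None | None |
| Optimizing | Two bounds, each from its own quadratic inequality | Two roots, with both branches compared | One triangle inequality and its equality case |
| Reaching Eq. (3) | Substituting $\lVert\nabla\rVert_2$ and $\lVert H\rVert_2$ | Substituting $\lVert\nabla\rVert_1$ | Immediate |

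The earlier proofs are already elementary, and the saving comes from the order of the steps. Passing to a scalar before expanding removes the matrices. Forming the square before optimizing lets one inequality handle both signs of $\mathbf d^T\mathbf r$.

**Scope:** As in [4], Eq. (3) concerns the Taylor polynomial. It is not a certified radius for the network. For a linear classifier with $p=0.9$ and $\|\mathbf d\|_*=1$, it gives about $2.67$, whereas the decision boundary is at distance $\log 9\approx2.20$.

### 3.2 Regularizations in Binary Classification

Write $\nu:=\|\mathbf v_+-\mathbf v_-\|_2$ and $\mu:=\|V\|_F$. Comparing coefficients in Eq. (8) of Appendix A gives $\nabla=q\mathbf d$ and $H=pq\,\mathbf d\mathbf d^T$. The formulas from which [4] starts are thus by-products of the proof. They show that the input-gradient and curvature penalties are $\|\nabla\|_2^2=q^2\nu^2$ and $\|H\|_2=pq\nu^2$.

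The Jacobian penalty is $\mu^2$. To compare it with $\nu^2$, suppose that only the last layer $W=[\mathbf w_+,\mathbf w_-]$ is trained. Then $\mathbf v_\pm=A(\mathbf x)\mathbf w_\pm$ for a matrix $A(\mathbf x)$ that does not depend on $W$. Let $\mathbb E$ denote the mean over a finite training set.

**Proposition 3.3** (Equivalence of two penalties). *For every $\lambda\ge0$, the minimizers of*

$$F_\nu(W):=\mathbb E[\mathcal L+\lambda\nu^2/2]\quad\text{and}\quad F_\mu(W):=\mathbb E[\mathcal L+\lambda\mu^2]$$

*give the same set of differences $\mathbf w_+-\mathbf w_-$, and hence the same predictions.*

This is [4, Proposition 3.4], read up to a common shift of the two columns. Such a reading is needed because $F_\nu$ is invariant under these shifts and $F_\mu$ generally is not. The proof in Appendix B keeps the parallelogram identity used in [4] and dispenses with the convexity and uniqueness arguments.

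## 4 Multi-class Classification

Now let there be $K\ge2$ classes, and let $\bar{\mathbf v}$ be the mean of the columns of $V$. The cross-Lipschitz functional of [2] is $\nu_K^2:=K^{-2}\sum_{i,j}\|\mathbf v_i-\mathbf v_j\|_2^2$, summed over ordered pairs. Define $\kappa\ge0$ by

$$\kappa^2:=K\nu_K^2=2\sum_k\|\mathbf v_k-\bar{\mathbf v}\|_2^2=2\mu^2-2K\|\bar{\mathbf v}\|_2^2 .$$

For $K=2$, we have $\kappa=\|\mathbf v_+-\mathbf v_-\|_2$.

**Proposition 4.1** (A lower bound that is exact for two classes). *Let $g$ be locally linear, with $\kappa>0$ and $\xi\ge0$. Every $\mathbf r$ with $T(\mathbf r)\ge\beta$ satisfies*

$$\|\mathbf r\|_2\ge\frac1{p\kappa}\left(\sqrt{1+\frac{2p\xi}{1-p}}-1\right). \tag{6}$$

The proof is in Appendix C. It applies the estimates of [4, Appendix E] to the centered columns, in scalar form. Centering and the variance form of the Hessian are standard, and both are used for related bounds in [10].

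The two bounds of [4, Proposition 4.1] are the nonnegative roots $\rho$ of

$$2q\mu\rho+pqB\rho^2=\xi,\qquad B=\tfrac14K(K-1)\nu_K^2\ \text{ or }\ B=\mu^2. \tag{7}$$

The bound in Eq. (6) is the nonnegative root of $q\kappa\rho+\frac12pq\kappa^2\rho^2=\xi$, and smaller coefficients give a larger root. Since $\kappa^2\le2\mu^2$ and $\kappa^2=K\nu_K^2$, Eq. (6) implies the second bound for every $K$ and the first for $K\ge3$.

For $K=2$, the first bound can fail with this normalization of $\nu_K$. If $\mathbf v_+=-\mathbf v_-$, $\kappa=1$, and $p=0.99$, it gives about $14.0$, while the exact value in Eq. (3) is about $10.8$.

## 5 Conclusions

This paper has revisited the closed-form robustness theorem of Guo et al. In summary:

- We have proved it at full strength, and for every norm, by writing the Taylor polynomial as a perfect square up to constants.
- We have recovered the worst-case loss and the expressions for the regularizers from the same identity.
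- We have shortened the comparison of the Jacobian and cross-Lipschitz penalties, and extended the binary formula to a multi-class lower bound.

## Appendix A: Proof of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Put $\mathbf d=\mathbf v_{-y}-\mathbf v_y$ and $s=\mathbf d^T\mathbf r$. The loss is $\log(1+q/p)$, and by Eq. (1) a small perturbation multiplies the odds $q/p$ by $e^s$. The loss therefore changes by

$$\log\bigl(1+q(e^s-1)\bigr)=q\left(s+\tfrac12s^2\right)-\tfrac12q^2s^2+O(|s|^3).$$

Since the Taylor polynomial is unique, we have for all $\mathbf r$

$$T(\mathbf r)-\mathcal L(\mathbf x,y)=qs+\tfrac12pqs^2=\frac q{2p}\left((1+ps)^2-1\right). \tag{8}$$

Thus $\mathbf r$ is feasible exactly when $|1+ps|\ge c$, where $c=\sqrt{1+2p\xi/q}\ge1$. Every feasible $\mathbf r$ satisfies

$$c\ \le\ |1+p\,\mathbf d^T\mathbf r|\ \le\ 1+p\|\mathbf d\|_*\|\mathbf r\|. \tag{9}$$

Both inequalities are equalities at $\mathbf r=\frac{c-1}{p\|\mathbf d\|_*}\mathbf u$, where $\|\mathbf u\|=1$ and $\mathbf d^T\mathbf u=\|\mathbf d\|_*$. Hence the minimum norm is $\frac{c-1}{p\|\mathbf d\|_*}$. ∎

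*Proof of Proposition 3.2.* By the second inequality in Eq. (9), $|1+ps|\le1+p\epsilon\|\mathbf d\|_*$ whenever $\|\mathbf r\|\le\epsilon$, with equality at $\mathbf r=\epsilon\mathbf u$. Substituting into Eq. (8) gives Eq. (4). ∎

## Appendix B: Proof of Proposition 3.3

*Proof.* Use $\mathbf a=\mathbf w_+-\mathbf w_-$ and $\mathbf b=\mathbf w_++\mathbf w_-$ as independent coordinates. The predictions and $F_\nu$ depend only on $\mathbf a$. The identity $2\mu^2=\nu^2+\|\mathbf v_++\mathbf v_-\|_2^2$ gives

$$F_\mu=F_\nu+\tfrac\lambda2\,\mathbb E\|A(\mathbf x)\mathbf b\|_2^2 .$$

The last term depends only on $\mathbf b$, is nonnegative, and vanishes at $\mathbf b=\mathbf 0$. So $(\mathbf a,\mathbf b)$ minimizes $F_\mu$ exactly when $\mathbf a$ minimizes $F_\nu$ and this term is zero. ∎

## Appendix C: Proof of Proposition 4.1

*Proof.* Put $p_k=p(\mathbf x)_k$, $a_k=(\mathbf v_k-\bar{\mathbf v})^T\mathbf r$, and $t=\kappa\|\mathbf r\|_2$. By the Cauchy–Schwarz inequality, $2\sum_ka_k^2\le t^2$.

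For small $\mathbf r$, the loss changes by $\log\sum_kp_ke^{a_k-a_y}$. To second order, this is the mean plus half the variance of the numbers $a_k-a_y$ under the weights $p_k$. Hence, for all $\mathbf r$,

$$T(\mathbf r)-\mathcal L(\mathbf x,y)=\sum_{k\ne y}p_k(a_k-a_y)+\tfrac12\sum_{i<j}p_ip_j(a_i-a_j)^2 .$$

For $i\ne j$, we have $(a_i-a_j)^2\le2(a_i^2+a_j^2)\le t^2$. The first sum is therefore at most $qt$, and the second satisfies

$$\sum_{i<j}p_ip_j(a_i-a_j)^2\le2\sum_kp_k(1-p_k)a_k^2 .$$

As throughout, the instance is correctly classified, so $p_k\le p$. For $k\ne y$, we also have $p+p_k\le1$, and thus

$$pq-p_k(1-p_k)=(p-p_k)(1-p-p_k)\ge0 .$$

For $k=y$, the difference is zero. The second sum is then at most $pqt^2$, and $T(\mathbf r)\ge\beta$ implies

$$\xi\le qt+\tfrac12pqt^2=\frac q{2p}\left((1+pt)^2-1\right).$$

This gives $1+pt\ge\sqrt{1+2p\xi/q}$, which is Eq. (6). ∎
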